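\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hJ}{\hat J}

\title{What Policy Gradient Optimizes with Multiple Rewards\\ and a Fixed Batch of Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair scheduling asks for a policy that maximizes a concave function $f$ of several long-term average rewards. The model-free algorithm of Agarwal and Aggarwal estimates both the rewards and their policy gradients from one batch of $N$ trajectories of length $T$. We ask what this algorithm optimizes when $N$ is fixed and the trajectories are long. Although the reward estimate becomes exact, the algorithm ascends
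\[
f_N(x)=\Big(1-\frac1{2N}\Big)f(x)+\frac1{2N}\,x\cdot\nabla f(x)
\]
in place of $f$. We use this to classify the objectives on which it succeeds. For $\alpha$-fairness, it reaches a near-optimal policy in every ergodic Markov decision process if and only if $\alpha<2N$, and for $\alpha>2N$ it descends the objective. Weighted $\alpha$-fairness is the only increasing separable objective of two or more rewards on which it always succeeds. Max-min fairness works for every $N$, whereas other piecewise linear objectives need $N$ to grow linearly with $T$. Finally, centering each trajectory by its own average reward repairs the algorithm for every concave $f$, even with $N=1$.
\end{abstract}

\section{Introduction}

A base station that serves several users, or a controller that serves several queues, is commonly judged by a fairness function of the average rewards that the users receive. Standard choices are $\alpha$-fairness \citep{mo2000} and the reward of the worst-off user. \citet{agarwal2019} formulated such problems as the maximization of a concave function $f$ of the vector $\lambda$ of long-term average rewards in an ergodic Markov decision process (MDP).

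Their model-free algorithm applies the chain rule to sampled data. It collects $N$ trajectories of length $T$, estimates $\lambda$ by the average reward $\hJ$ of the batch, estimates $\nabla_\theta\lambda$ from the same batch by REINFORCE, and multiplies the latter by $\nabla f(\hJ)$. They give no guarantee for it. It performs well in their experiments, which use $T=1000$, between $30$ and $100$ trajectories, and $\alpha$-fairness with $\alpha\in\{1,2\}$.

We ask what this algorithm optimizes when the batch size stays fixed. In an ergodic MDP a single long trajectory determines $\lambda$, so one might expect the batch size to be irrelevant for large $T$. This is false. The error of $\hJ$ is of order $T^{-1/2}$, the noise of REINFORCE is of order $T^{1/2}$, and the two are correlated. Their product leaves a drift that does not vanish as $T$ grows.

We show that this drift is itself a gradient, and that it replaces $f$ by
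\begin{equation}\label{eq:fN}
f_N(x)=\Big(1-\frac1{2N}\Big)f(x)+\frac1{2N}\,x\cdot q(x),
\end{equation}
where $q(x)$ is the gradient or supergradient of $f$ used by the algorithm. For $\alpha$-fairness, $f_N$ equals $(1-\frac{\alpha}{2N})f$ up to a constant. One trajectory per update therefore suffices for proportional fairness, while for $\alpha>2N$ the algorithm moves in the direction opposite to the true gradient. Max-min fairness is the limit $\alpha\to\infty$ of this family, yet it satisfies $f_N=f$ and works for every $N$.

A Taylor expansion cannot handle objectives with kinks. Our proof instead cuts a trajectory at its visits to a fixed state and reverses the order of the pieces. This preserves the probability of the trajectory and its average reward, but exchanges past and future rewards. It is the source of the factor $2$ in \eqref{eq:fN}.

We make the following contributions.
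\begin{itemize}
\item We identify $f_N$ as the objective that the algorithm ascends, for general smooth policy classes and without assuming that $f$ is differentiable (Theorem~\ref{thm:main}).
\item We give necessary and sufficient conditions for convergence to near-optimal policies, among smooth increasing objectives and among all separable increasing objectives (Theorem~\ref{thm:class}).
\item We prove convergence at every batch size for max-min and generalized Gini objectives, and show that general concave objectives need $N=\Omega(T)$ (Theorem~\ref{thm:kink}).
\item We show that a self-centered estimator has bounded variance and gives convergence for every concave objective with one trajectory per update (Theorem~\ref{thm:center}).
\end{itemize}
The convergence statements concern tabular softmax policies with clipped logits and decreasing step sizes. They hold for all sufficiently large $T$, and we do not derive sample complexity bounds.

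Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:objective} derives $f_N$, and Section~\ref{sec:optimal} determines when the algorithm finds optimal policies. Section~\ref{sec:center} gives the repair and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Policy gradient methods that insert estimated returns into a fairness function were proposed by \citet{agarwal2019}, by \citet{siddique2020} for the generalized Gini function, and by \citet{ju2023}. \citet{zhou2022} analyze natural policy gradient methods for smooth and max-min objectives with exact gradients.

The closest sampling guarantees are for discounted returns. \citet{bai2022} estimate the returns and their gradients from independent batches and bound the bias by $O(N^{-1/2})$. \citet{ganesh2026} also use separate batches. They obtain bias $O(N^{-1})$ under further smoothness, give a multi-level Monte Carlo estimator, and reach sample complexity $\tilde O(\epsilon^{-2})$. Both works require $\nabla f$ to be Lipschitz, and both let the batch, or its largest level, grow with the target accuracy. Their bounds do not apply to the original algorithm, which shares one batch. For that algorithm we compute the limiting bias exactly, determine when it is harmless, and allow non-differentiable $f$.

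That a product of estimates from the same samples is biased is the familiar double sampling problem \citep{baird1995}. The objective implied by a shared batch has been found exactly for a single binary terminal reward \citep{davis2025,tajwar2026}. In particular, \citet{tajwar2026} show that normalizing by the batch mean optimizes a truncated series for the logarithm. \citet{gao2026} study group-based updates whose rewards depend on the group. Our setting has vector rewards that accumulate along the trajectory, and the use of the reward-to-go affects the answer.

We borrow several ideas. A function of the form \eqref{eq:fN} is maximized by the symmetric Cournot equilibrium of $2N$ firms facing inverse demand $f'$ \citep{bergstrom1985}. That separable homothetic utilities are power functions goes back to \citet{burk1936}. Permuting the excursions of a Markov chain is a device of \citet{diaconis1980}, and regeneration is used for policy gradients by \citet{marbach2001}. The average reward is a classical baseline \citep{weaver2001}. Our convergence lemma adapts the Moreau envelope argument of \citet{davis2019}.

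\section{Problem Formulation}\label{sec:model}

Consider an MDP with finite state and action sets $\mathcal S$ and $\mathcal A$, a fixed initial distribution, and reward vectors $r(s,a)\in\R^K$.

\begin{assumption}
The MDP is ergodic: every stationary policy induces an irreducible and aperiodic chain on $\mathcal S$.
\end{assumption}

Let $d_\pi$ be the steady-state distribution of state-action pairs under $\pi$, and let $\lambda_\pi=\sum_{s,a}d_\pi(s,a)r(s,a)$. We write $\Lambda$ for the set of all $\lambda_\pi$, and $f^*=\max_\Lambda f$.

\begin{assumption}
The objective $f$ is concave on an open convex set $U$ containing all reward vectors.
\end{assumption}

Fix any selection $q(x)\in\partial f(x)$ of supergradients, and put $e(x)=x\cdot q(x)$. Near the convex hull of the rewards, $f$ is Lipschitz and $q$ is bounded.

\begin{assumption}
The probabilities $\pi_\theta(a|s)$ are positive and twice continuously differentiable in $\theta\in\R^d$. The parameter ranges over a compact convex set $\Theta$.
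\end{assumption}

We write $\lambda=\lambda(\theta)$ for the average reward of $\pi_\theta$ and $\nabla\lambda$ for its $d\times K$ derivative. On $\Theta$ the transition matrices have a common zero pattern, and their nonzero entries are bounded below. Hence mixing is geometric and hitting times have exponential tails, uniformly in $\theta$. Constants in $O(\cdot)$ never depend on $\theta\in\Theta$, on $T$, or on the discount factor below.

For a trajectory $(S_t,A_t)_{t\le T}$, let $r_t=r(S_t,A_t)$ and $\psi_t=\nabla_\theta\log\pi_\theta(A_t|S_t)$. For $\gamma\in(0,1]$, let $H=\sum_{t\le T}\gamma^{t-1}$ and $w_t=\gamma^{t-1}/H$. The return, the score, and the REINFORCE estimate \citep{williams1992} are
\[
R=\sum_t w_tr_t,\qquad \Psi=\sum_t\psi_t,\qquad G=\sum_{t\le u}w_u\,\psi_t\,r_u^\top .
\]
Unless stated otherwise $\gamma=1$, so that $H=T$ and $w_t=1/T$. Given $N$ independent trajectories, indexed by $j$, the algorithm computes
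\begin{equation}\label{eq:alg}
\hJ=\frac1N\sum_jR_j,\qquad \hat g=\frac1N\sum_jG_j\,q(\hJ),\qquad \theta_{i+1}=\Pi_\Theta(\theta_i+\eta_i\hat g).
\end{equation}
This is Algorithm 2 of \citet{agarwal2019}, with returns normalized per step. We have added the projection $\Pi_\Theta$ and allowed the step size to vary. Neither change affects the \emph{mean update} $m_T(\theta)=\E_\theta\,\hat g$.

For convergence statements we take $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$ and $\Theta=\Theta_B=[-B,B]^{\mathcal S\times\mathcal A}$. The step sizes are deterministic and positive, with $\sum_i\eta_i=\infty$ and $\sum_i\eta_i^2<\infty$.

\begin{definition}[Consistency]
The algorithm is consistent for $(f,N)$ if the following holds for every ergodic MDP with rewards in $U$ and every $\epsilon>0$. For all sufficiently large $B$, and then all sufficiently large $T$,
\[
\liminf_{i\to\infty}f(\lambda(\theta_i))\ge f^*-\epsilon\quad\text{almost surely},
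\]
for every initial parameter and every such sequence of step sizes.
\end{definition}

\section{The Objective Ascended by the Algorithm}\label{sec:objective}

We first describe the plan. For any function $\varphi$, the likelihood ratio identity gives
\begin{equation}\label{eq:lr}
\nabla_\theta\E\varphi(\hJ)=\sum_j\E[\Psi_j\varphi(\hJ)]=N\,\E[\Psi_1\varphi(\hJ)].
\end{equation}
It involves the total score $\Psi$, whereas $G$ depends on the order of the steps. We remove this dependence by averaging a trajectory with a reordered copy. One part of the result is then exactly of the form \eqref{eq:lr}, and the rest is computed in a Gaussian limit.

The first lemma collects the moment bounds. Write $G=G^\circ+\Phi\lambda^\top$, where
\[
G^\circ=\sum_{t\le u}w_u\psi_t(r_u-\lambda)^\top,\qquad \Phi=\sum_tW_t\psi_t,\qquad W_t=\sum_{u\ge t}w_u .
\]

\begin{lemma}\label{lem:moments}
(a) For every $\gamma\in(0,1]$, we have $\|R-\lambda\|_{L^4}=O(H^{-1/2})$, $\|\Psi\|_{L^4}=O(T^{1/2})$, $\|\Phi\|_{L^4}=O(H^{1/2})$ and $\|G^\circ\|_{L^2}=O(1)$. Moreover $\E\Psi=\E\Phi=0$, and
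\[
\E G=\E G^\circ=\E[\Psi R^\top]=\nabla\lambda+O(1/H),\qquad \E[\Phi(R-\lambda)^\top]=\tfrac12\nabla\lambda+O(1/H).
\]
(b) Let $\gamma=1$ and $\theta_T\to\theta$. Then $\big(\Psi/\sqrt T,\sqrt T(R-\lambda(\theta_T))\big)$ converges in law to a centered Gaussian vector $(Y,Z)$ with $\E[YZ^\top]=\nabla\lambda(\theta)$. If $\Lambda$ lies in no hyperplane, the covariance $\Sigma$ of $Z$ is nonsingular.
\end{lemma}

The proof uses the Poisson equation and is given in Appendix~\ref{app:moments}.

Now fix a state $s^\circ$. The \emph{head} of a trajectory consists of the steps before its first visit to $s^\circ$, and the \emph{tail} of the steps from its last visit onwards. The remaining steps form complete excursions from $s^\circ$. If $s^\circ$ is never visited, all steps belong to the head. Let a star denote the trajectory in which the complete excursions appear in reverse order, each keeping its internal order. This operation is an involution. It preserves the initial state, the last step and the multiset of transitions, so it preserves probability, $R$ and $\Psi$. Put
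\[
b=\sum_{t\in\mathrm{head}}\psi_t-\sum_{t\in\mathrm{tail}}\psi_t .
\]

\begin{lemma}[Reversal]\label{lem:reversal}
We have $\|b\|_{L^2}=O(1)$ and
\[
G+G^*=\Psi R^\top+\nabla\lambda+(b-\E b)\lambda^\top+\Delta,\qquad \E|\Delta|=O(T^{-1/2}).
\]
\end{lemma}
\begin{proof}[Proof Sketch]
A pair of steps in different excursions is counted in exactly one of $G$ and $G^*$. Pairs inside one excursion obey a law of large numbers, and the head and tail contribute $b\lambda^\top$. The full proof is in Appendix~\ref{app:reversal}.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $N\ge1$. Suppose that $e$ is continuous, or that $\Lambda$ lies in no hyperplane. Then, uniformly on $\Theta$ as $T\to\infty$,
\begin{equation}\label{eq:main}
m_T(\theta)=\nabla_\theta\,\E f_N(\hJ)+o(1).
\end{equation}
In particular, the following hold in every ergodic MDP, uniformly on $\Theta$.
\begin{enumerate}
\item[(a)] If $f$ is $C^2$, then $m_T(\theta)\to\nabla_\theta f_N(\lambda(\theta))=\nabla\lambda\,\big(\nabla f(\lambda)+\frac1{2N}\nabla^2f(\lambda)\lambda\big)$.
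\item[(b)] If $f$ is positively homogeneous of degree one, then $f_N=f$ and $m_T(\theta)=\nabla\lambda\,\E q(\hJ)+o(1)$.
\end{enumerate}
\end{theorem}

At a kink of $f$, both sides of \eqref{eq:main} can be of order $\sqrt T$. Their difference still tends to zero.

\begin{proof}
By compactness, it suffices to prove each claim along a subsequence of any given sequence with $T\to\infty$ and $\theta_T\to\theta$. Let $\lambda_T=\lambda(\theta_T)$ and
\[
h_T(z)=\sqrt T\big(f(\lambda_T+z/\sqrt T)-f(\lambda_T)\big).
\]
These functions are concave and uniformly Lipschitz on balls whose radii tend to infinity. Pass to a subsequence along which $h_T$ converges locally uniformly to a concave Lipschitz function $h$, and along which
\[
\Big(\big(\Psi_j/\sqrt T,\ \sqrt T(R_j-\lambda_T)\big)_{j\le N},\ q(\hJ),\ b_1\Big)\ \Longrightarrow\ \big((Y_j,Z_j)_{j\le N},\ q_\infty,\ b_\infty\big)
\]
in law. The pairs $(Y_j,Z_j)$ are independent copies of the vector in Lemma~\ref{lem:moments}(b). The moment bounds give uniform integrability for all limits taken below. Let $\bar Z=\frac1N\sum_jZ_j$ and $\bar q=\E q_\infty$.

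The vector $q(\hJ)$ is a supergradient of $h_T$ at $\sqrt T(\hJ-\lambda_T)$. Passing to the limit in the supergradient inequality gives $q_\infty\in\partial h(\bar Z)$ almost surely. Let $\mathcal V$ be the range of $\Sigma$, and let $h_{\mathcal V}$ be the restriction of $h$ to $\mathcal V$. Since $\bar Z$ has a density on $\mathcal V$, the projection of $q_\infty$ onto $\mathcal V$ equals $\nabla h_{\mathcal V}(\bar Z)$ almost surely. By Gaussian regression, $Y_j=\Gamma Z_j+Y_j'$, where $\Gamma\Sigma=\nabla\lambda$ and $Y_j'$ is centered and independent of $(Z_1,\dots,Z_N)$.

We compute three limits. First, \eqref{eq:lr} and Gaussian integration by parts give
\begin{equation}\label{eq:lim1}
\nabla_\theta\E f(\hJ)\to\sum_j\E[Y_jh(\bar Z)]=N\Gamma\,\E[\bar Zh(\bar Z)]=\Gamma\Sigma\,\E\nabla h_{\mathcal V}(\bar Z)=\nabla\lambda\,\bar q .
\end{equation}
Second, $Z_1-\bar Z$ lies in $\mathcal V$, is centered and independent of $\bar Z$, and has covariance $(1-\frac1N)\Sigma$. Hence
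\begin{equation}\label{eq:lim2}
\E\big[\Psi_1(R_1-\hJ)^\top q(\hJ)\big]\to\Gamma\,\E\big[Z_1(Z_1-\bar Z)^\top\nabla h_{\mathcal V}(\bar Z)\big]=\Big(1-\frac1N\Big)\nabla\lambda\,\bar q .
\end{equation}
Third, we claim that
\begin{equation}\label{eq:lim3}
\E\big[(b_1-\E b_1)\,\lambda_T^\top q(\hJ)\big]\to0 .
\end{equation}
If $e$ is continuous, then $\lambda_T^\top q(\hJ)=e(\hJ)+O(|\hJ-\lambda_T|)$ tends to a constant in $L^2$, which proves the claim. In the other case $\mathcal V=\R^K$, so $q_\infty$ is a function of $\bar Z$, and it suffices to show that $b_\infty$ is independent of $\bar Z$. Let $\tau=\lceil T^{1/4}\rceil$. With probability tending to one, $b_1$ is determined by the first and last $\tau$ steps of its trajectory. Dropping the first and last $2\tau$ terms changes $\sqrt T(R_1-\lambda_T)$ by $o(1)$. These three blocks of steps are separated by gaps of length $\tau$, so by geometric mixing their joint law is within $o(1)$ of the product law in total variation. This proves \eqref{eq:lim3}.

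Reversing the first trajectory preserves $\hJ$ and the law of the batch. Lemma~\ref{lem:reversal} and \eqref{eq:lim3} therefore give
\[
m_T=\tfrac12\E\big[(G_1+G_1^*)q(\hJ)\big]=\tfrac12\E\big[\Psi_1R_1^\top q(\hJ)\big]+\tfrac12\nabla\lambda\,\bar q+o(1).
\]
Write $R_1=\hJ+(R_1-\hJ)$. Applying \eqref{eq:lr} to the first part and \eqref{eq:lim2} to the second yields
\[
m_T=\frac1{2N}\nabla_\theta\E e(\hJ)+\Big(1-\frac1{2N}\Big)\nabla\lambda\,\bar q+o(1).
\]
Together with \eqref{eq:lim1}, this is \eqref{eq:main}.

In case (a), $f_N$ is $C^1$, so \eqref{eq:lr} gives $\nabla_\theta\E f_N(\hJ)\to\sum_j\E[Y_j\bar Z^\top]\nabla f_N(\lambda)=\nabla\lambda\,\nabla f_N(\lambda)$. In case (b), the supergradient inequality gives $(t-1)f(x)\le(t-1)e(x)$ for all $t$ near $1$. Thus $e=f$, and the claim follows from \eqref{eq:main} and \eqref{eq:lim1}.
\end{proof}

The explicit $\alpha$-fair update of \citet{agarwal2019} discounts the rewards. For smooth objectives this leads to the same $f_N$, and we also obtain a rate.

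\begin{proposition}\label{prop:discount}
If $\nabla^2f$ is locally Lipschitz, then $m_T(\theta)=\nabla_\theta f_N(\lambda(\theta))+O(H^{-1/2})$ for all $\gamma\in(0,1]$ and all $T$.
\end{proposition}
\begin{proof}
We have $m_T=\E[G_1^\circ\nabla f(\hJ)]+\E[\Phi_1\lambda^\top\nabla f(\hJ)]$. By Lemma~\ref{lem:moments}(a), the first term is $\nabla\lambda\,\nabla f(\lambda)+O(H^{-1/2})$. In the second, expand $\nabla f$ around $\lambda$. The constant term vanishes because $\E\Phi_1=0$. By independence of the trajectories, the linear term is
\[
\frac1N\E[\Phi_1(R_1-\lambda)^\top]\,\nabla^2f(\lambda)\lambda=\frac1{2N}\nabla\lambda\,\nabla^2f(\lambda)\lambda+O(1/H).
\]
The remainder is $O(\|\Phi_1\|_{L^2}\|\hJ-\lambda\|_{L^4}^2)=O(H^{-1/2})$.
\end{proof}

\section{Obtaining Optimal Policies}\label{sec:optimal}

We use one lemma to prove consistency and another to disprove it. Call the mean updates of an estimator \emph{aligned} with $f$ if two conditions hold on every $\Theta_B$. First, $m_T$ is bounded uniformly in $T$. Second, whenever $T\to\infty$ along a subsequence with $\theta_T\to\theta$ and $m_T(\theta_T)\to m$, we have $m=c\,\nabla\lambda(\theta)q$ for some $c>0$ and $q\in\partial f(\lambda(\theta))$.

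For example, $m_T=\nabla\lambda\,\E q(\hJ)+o(1)$ implies alignment. Indeed, taking expectations in $f(y)\le f(\hJ)+q(\hJ)\cdot(y-\hJ)$ shows that every limit of $\E q(\hJ)$ lies in $\partial f(\lambda(\theta))$.

\begin{lemma}\label{lem:converge}
Fix an ergodic MDP and a concave $f$. Run the projected update with any estimator that is bounded for each $B$ and $T$ and whose mean updates are aligned with $f$. There is a constant $C$, independent of $B$, such that for every $B$ and all sufficiently large $T$,
\[
\liminf_{i\to\infty}f(\lambda(\theta_i))\ge f^*-C\exp(-2B)\quad\text{almost surely},
\]
for every initial parameter and every admissible sequence of step sizes.
\end{lemma}
\begin{proof}[Proof Sketch]
Stationary points in $\Theta_B$ are nearly optimal. Away from them, a Moreau envelope of $f(\lambda(\theta))$ has positive drift. The full proof is in Appendix~\ref{app:converge}.
\end{proof}

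The \emph{two-action MDP} has one state and actions $0$ and $1$, with rewards $x$ and $x+v$. Let $p$ be the probability of action $1$, and let $\mu_T(p)$ be the mean update of its logit. The other logit receives the opposite update.

\begin{lemma}\label{lem:two}
Let $n=NT\ge2$ and $\kappa=(T+1)/(2n)$.
\begin{enumerate}
\item[(a)] With $\hJ=x+\frac vn\mathrm{Bin}(n,p)$ and $J'=x+\frac vn(1+\mathrm{Bin}(n-2,p))$,
\begin{equation}\label{eq:two}
\frac{\mu_T(p)}{p(1-p)}=\kappa\,\frac{d}{dp}\E e(\hJ)+(1-\kappa)\,\E[v\cdot q(J')].
\end{equation}
\item[(b)] Suppose that $\mu_T(p_0)<0$ and $p_1>p_0$. Start at $p_0$, with opposite logits in the interior of $\Theta_B$. If $\sum_i\eta_i^2$ is small enough, then with probability at least $1/2$ we have $p\le p_1$ at every iteration.
\item[(c)] Suppose that the algorithm is consistent for $(f,N)$. If $f$ is differentiable at $y,z\in U$ and $(z-y)\cdot\nabla f(z)>0$, then $f_N(y)\le f_N(z)$.
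\end{enumerate}
\end{lemma}
\begin{proof}[Proof Sketch]
Part (a) follows from exchangeability of the samples, and (b) from a maximal inequality. Integrating \eqref{eq:two} along a segment gives (c). The full proof is in Appendix~\ref{app:two}.
\end{proof}

\subsection{Monotone Objectives}

Let $u_\alpha(t)=t^{1-\alpha}/(1-\alpha)$ for $\alpha\ne1$, and $u_1(t)=\log t$. A \emph{weighted $\alpha$-fair} objective is $c_0+\sum_kc_ku_\alpha(x_k)$, with $c_1,\dots,c_K>0$ and $\alpha\ge0$.

\begin{theorem}\label{thm:class}
Let $f$ be concave on $U=(0,\infty)^K$ and strictly increasing in each coordinate.
\begin{enumerate}
\item[(a)] If $f$ is $C^4$, the algorithm is consistent for $(f,N)$ if and only if, for every $x\in U$,
\begin{equation}\label{eq:homothetic}
\nabla^2f(x)\,x=-\alpha(x)\nabla f(x)\quad\text{for some scalar }\alpha(x)<2N .
\end{equation}
\item[(b)] If $K\ge2$ and $f(x)=\sum_kf_k(x_k)$, with no smoothness assumed, the algorithm is consistent for $(f,N)$ if and only if $f$ is weighted $\alpha$-fair with $\alpha<2N$.
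\end{enumerate}
\end{theorem}

The equation in \eqref{eq:homothetic} says that the direction of $\nabla f$ is constant along rays. In other words, the trade-offs between users do not change when all rewards are scaled together.

\begin{proof}
All supergradients of $f$ have positive entries.

(a) Under \eqref{eq:homothetic}, $\nabla f_N=(1-\frac{\alpha(x)}{2N})\nabla f$ is a positive multiple of $\nabla f$. Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:converge} give consistency.

Conversely, assume consistency and fix $x$. If $v\cdot\nabla f(x)>0$, Lemma~\ref{lem:two}(c) gives $f_N(x-tv)\le f_N(x)$ for small $t>0$, so $v\cdot\nabla f_N(x)\ge0$. As this holds on an open half-space of vectors $v$, the vector $\nabla f_N(x)$ is a nonnegative multiple of $\nabla f(x)$. This is the equation in \eqref{eq:homothetic} with $\alpha(x)\le2N$.

It remains to exclude $\alpha(x)=2N$. In that case $\phi(t)=f(tx)$ satisfies $\phi'(1)>0$ and $\phi''(1)=-2N\phi'(1)$. Take the two-action MDP with rewards $(1\mp\sigma/2)x$, and let $p=1/2$. We have $e(tx)=\chi(t)$, where $\chi(t)=t\phi'(t)$. Differentiating a binomial expectation gives
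\[
\frac d{dp}\E e(\hJ)=\sigma\,\E\chi'\big(1+\sigma(X-\tfrac12)\big),\qquad X=\frac{\mathrm{Bin}(n-1,\frac12)+\mathrm{Unif}[0,1]}n ,
\]
with independent summands. Similarly, $\E[v\cdot q(J')]=\sigma\,\E\phi'(1+\sigma(X'-\frac12))$ with $X'=(1+\mathrm{Bin}(n-2,\frac12))/n$. Both $X$ and $X'$ have mean $1/2$ and variance at most $1/n$. Since $\chi'$ and $\phi'$ are $C^2$, \eqref{eq:two} gives
\[
\frac{4\mu_T(1/2)}{\sigma}=\phi'(1)+\kappa\,\phi''(1)+O(\sigma^2/n)=\frac{-\phi'(1)+O(\sigma^2)}T .
\]
For a fixed small $\sigma$, this is negative for all $T\ge2$. The optimum is at $p=1$, so Lemma~\ref{lem:two}(b) contradicts consistency.

(b) Sufficiency follows from (a). Assume consistency, and let $t<t'$ be points at which $f_k$ is differentiable. Apply Lemma~\ref{lem:two}(c) with the other coordinates fixed at points of differentiability. Rearranging, and using concavity for the first inequality, we get
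\[
0\le t\big(f_k'(t)-f_k'(t')\big)\le(t'-t)f_k'(t')+(2N-1)\big(f_k(t')-f_k(t)\big).
\]
Thus $f_k$ is differentiable everywhere and $f_k'$ is locally Lipschitz. At any $x$ for which all $f_k''(x_k)$ exist, $f_N$ is differentiable. The half-space argument from (a) then shows that $-x_kf_k''(x_k)/f_k'(x_k)$ is the same for all $k$. The coordinates vary independently and $K\ge2$, so this value is one constant $\alpha$ almost everywhere. Integration gives $f_k'(t)=c_kt^{-\alpha}$. Now $f$ is smooth, and (a) gives $\alpha<2N$.
\end{proof}

\subsection{$\alpha$-Fairness}

For a weighted $\alpha$-fair objective and any smooth policy class, Theorem~\ref{thm:main}(a) reads
\begin{equation}\label{eq:alpha}
m_T(\theta)\to\Big(1-\frac\alpha{2N}\Big)\nabla_\theta f(\lambda(\theta)).
\end{equation}
For the values of $\alpha$ and $N$ used by \citet{agarwal2019}, the factor lies between $0.96$ and $1$, so the limiting bias only rescales the step size.

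When $\alpha>2N$ the factor is negative. If $K=1$, the mean updates are then aligned with the objective $x\mapsto-x$. By Lemma~\ref{lem:converge}, in every ergodic MDP with positive rewards and for large $T$, the iterates almost surely come within $O(\exp(-2B))$ of the \emph{smallest} possible average reward.

Scheduling models give zero reward to users who are not served. The limit \eqref{eq:alpha} remains true for nonnegative rewards, provided that each objective has some positive reward and that the update is skipped when a coordinate of $\hJ$ is zero. To see this, choose $\delta>0$ with $\lambda_k\ge2\delta$ on $\Theta$, and replace $u_\alpha$ below $\delta$ by its quadratic Taylor polynomial at $\delta$. The update changes only if some $\hJ_k<\delta$. This has probability exponentially small in $T$, by \eqref{eq:poisson} below and Azuma's inequality. Both updates are bounded by a polynomial in $T$, since a nonzero $\hJ_k$ is $\Omega(1/T)$.

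\subsection{Non-Differentiable Objectives}

\citet{agarwal2019} suggest using supergradients when $f$ is not differentiable. Whether this works depends on the kind of kink.

\begin{theorem}\label{thm:kink}
\begin{enumerate}
\item[(a)] If $f$ is concave and positively homogeneous of degree one, the algorithm is consistent for every $N\ge1$ and every choice of supergradients. This includes $\min_kx_k$ and the generalized Gini functions $\sum_kc_kx_{(k)}$, where $x_{(1)}\le\dots\le x_{(K)}$ and $c_1\ge\dots\ge c_K$.
\item[(b)] Let $K=1$ and $f(x)=\min\{x,\frac x2+\frac14\}$, and take the two-action MDP with rewards $0$ and $1$. Suppose that $N\le T/192$, that $\theta_0=0$, and that $\sum_i\eta_i^2$ is small enough. Then, with probability at least $1/2$, $f(\lambda(\theta_i))\le f^*-1/5$ for all $i$.
\item[(c)] If the batch size grows with $T$ so that $N/T\to\infty$, the conclusion of Lemma~\ref{lem:converge} holds for every concave $f$.
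\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:converge}.

For (b), let $p=1/2$ and $X=\hJ-\frac12$. Then $\E X^2=1/(4n)$ and $\E X^4\le3(\E X^2)^2$, so H\"older's inequality gives $\E|X|\ge1/\sqrt{12n}$. Since $q=1$ below $1/2$ and $q=1/2$ above it, symmetry gives $\E[Xq(\hJ)]=-\E|X|/4$. Therefore
\[
\frac d{dp}\E e(\hJ)=4n\,\E\big[X(X+\tfrac12)q(\hJ)\big]\le1-\frac n2\E|X|\le1-\sqrt{n/48}.
\]
By \eqref{eq:two}, $q\le1$ and $\kappa>1/(2N)$,
\[
4\mu_T(1/2)\le1-\kappa\sqrt{n/48}<1-\sqrt{T/(192N)}\le0 .
\]
Apply Lemma~\ref{lem:two}(b) with $p_1=3/5$, and note that $f(1)-f(3/5)=1/5$.

For (c), Lemma~\ref{lem:moments}(a) gives $\|G\|_{L^2}=O(\sqrt T)$. Hence $\frac1N\sum_jG_j$ is within $O(\sqrt{T/N}+1/T)$ of $\nabla\lambda$ in $L^2$, with a constant independent of $N$. Thus $m_T=\nabla\lambda\,\E q(\hJ)+o(1)$, which implies alignment.
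\end{proof}

\section{Self-Centered Algorithm}\label{sec:center}

The unwanted drift comes from the large term $\Phi\lambda^\top$ in $G$. We remove it by subtracting from each reward the average reward $R$ of the same trajectory. This baseline is correlated with the scores, and it also removes half of the signal, so we double the result:
\begin{equation}\label{eq:center}
G^{\mathrm c}=\frac2T\sum_{t\le u}\psi_t\,(r_u-R)^\top .
\end{equation}
Algorithm~\ref{alg:center} uses this estimate. It needs no critic and no second batch.

\begin{algorithm}[htbp]
\caption{Self-Centered Joint Policy Gradient}\label{alg:center}
\begin{algorithmic}[1]
\For{$i=0,1,2,\dots$}
\State Sample $N\ge1$ trajectories of length $T$ under $\pi_{\theta_i}$
\State Compute $R_j$ and $G_j^{\mathrm c}$ for each trajectory, and set $\hJ=\frac1N\sum_jR_j$
\State $\theta_{i+1}\gets\Pi_\Theta\big(\theta_i+\frac{\eta_i}N\sum_jG_j^{\mathrm c}\,q(\hJ)\big)$
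\EndFor
\end{algorithmic}
\end{algorithm}

The estimate \eqref{eq:center} is nearly unbiased even after conditioning on the return. It can therefore be multiplied by any bounded function of the returns, however discontinuous.

\begin{theorem}\label{thm:center}
In every ergodic MDP,
\[
\E\big|\,\E[G^{\mathrm c}\mid R]-\nabla\lambda\,\big|=O(T^{-1/2}),\qquad \E|G^{\mathrm c}|^2=O(1).
\]
Consequently, the mean update of Algorithm~\ref{alg:center} is $\nabla\lambda\,\E q(\hJ)+O(T^{-1/2})$, and the algorithm is consistent for every concave $f$ and every $N\ge1$.
\end{theorem}

\begin{proof}
We have $G^{\mathrm c}=2(G-\Phi R^\top)=2(G^\circ-\Phi(R-\lambda)^\top)$, so the second bound follows from Lemma~\ref{lem:moments}(a).

The vector $\Phi$ is the estimate $G$ for the constant reward $1$, whose average has zero gradient. Lemma~\ref{lem:reversal} applied to this reward gives $\Phi+\Phi^*=\Psi+(b-\E b)+\Delta'$, with $\E|\Delta'|=O(T^{-1/2})$. Combining it with the lemma for $r$, the terms $\Psi R^\top$ cancel:
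\[
\tfrac12\big(G^{\mathrm c}+(G^{\mathrm c})^*\big)=\nabla\lambda+(b-\E b)(\lambda-R)^\top+\Delta-\Delta'R^\top .
\]
The last three terms are $O(T^{-1/2})$ in $L^1$. Reversal preserves probability and $R$, so the left side has the same conditional expectation given $R$ as $G^{\mathrm c}$. This proves the first bound.

Conditioning on $R_1,\dots,R_N$ now gives the formula for the mean update. Consistency follows from Lemma~\ref{lem:converge}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With a shared batch of $N$ long trajectories, the joint policy gradient algorithm ascends $f_N$. This is harmless for $\alpha$-fairness exactly when $\alpha<2N$, and it is harmless for max-min and Gini objectives at every batch size. For two or more rewards, every other increasing separable objective fails on some MDP. Centering each trajectory by its own average restores the intended objective for every concave function.

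Our convergence results do not say how long the trajectories must be. Explicit bounds in terms of the mixing time remain open, as do the analysis of non-differentiable objectives under discounting and the effect of a learned critic.

\appendix

\section{Proof of the Moment Bounds (Lemma~\ref{lem:moments})}\label{app:moments}

Let $X_t=(S_t,A_t)$, let $\mathcal F_t$ be generated by $X_1,\dots,X_t$, and let $\rho\in(0,1)$ be a uniform mixing rate. Define
\[
k_i(s,a)=\E[r_{t+i}-\lambda\mid X_t=(s,a)]=O(\rho^i),\qquad Q=\sum_{i\ge0}k_i .
\]
Put $V_t=\E[Q(X_t)\mid\mathcal F_{t-1}]$ and $\xi_t=Q(X_t)-V_t$. Both $\xi_t$ and $\psi_t$ are bounded martingale differences, and
\begin{equation}\label{eq:poisson}
r_t-\lambda=\xi_t+V_t-V_{t+1}.
\end{equation}

(a) The weights are nonincreasing, so summation by parts gives
\[
\sum_{u\ge t}w_u(r_u-\lambda)=\sum_{u>t}w_u\xi_u+O(w_t).
\]
We have $\sum_tw_t^2\le1/H$, and $W_t\le\gamma^{t-1}$ gives $\sum_tW_t^2\le H$. Azuma's inequality now yields the three $L^4$ bounds. Further,
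\[
G^\circ=\sum_uw_u\Big(\sum_{t<u}\psi_t\Big)\xi_u^\top+O(1).
\]
The summands are martingale differences and $uw_u\le1$, so the sum has second moment $O(\sum_uuw_u^2)=O(1)$.

Let $C_i=\E_{d_{\pi_\theta}}[\psi k_i^\top]=O(\rho^i)$. The policy gradient theorem for average rewards \citep{sutton2000} states that $\nabla\lambda=\E_{d_{\pi_\theta}}[\psi Q^\top]=\sum_iC_i$. The expectation $\E[\psi_t(r_u-\lambda)^\top]$ is zero for $u<t$, and by mixing it is $C_{u-t}+O(\rho^u)$ for $u\ge t$. Set $w_t=0$ for $t>T$, and note that $\sum_t(w_t-w_{t+i})\le i/H$. For any $a_t\in[0,1]$ it follows that
\[
\sum_{t,u}a_tw_u\E[\psi_t(r_u-\lambda)^\top]=\sum_iC_i\sum_ta_tw_{t+i}+O(1/H)=\Big(\sum_ta_tw_t\Big)\nabla\lambda+O(1/H).
\]
Taking $a_t=1$ gives the first identity. Taking $a_t=W_t$ gives the second, because $\sum_tW_tw_t=\frac12+\frac12\sum_tw_t^2$.

(b) We use the martingale central limit theorem \citep[Chapter 3]{hall1980} in the following form. If an array of uniformly bounded martingale differences has averaged conditional covariance converging in probability to a constant matrix, then its normalized sum converges in law to the centered Gaussian with that covariance.

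For $t\ge2$, the conditional covariance of $(\psi_t,\xi_t)$ is a function of $X_{t-1}$ that is continuous in $\theta$. By uniform mixing, its time average converges in probability to its stationary mean. Together with \eqref{eq:poisson}, this gives the Gaussian limit. Part (a) and uniform integrability identify $\E[YZ^\top]$.

Suppose that $v^\top\Sigma v=0$ with $v\ne0$. The stationary law charges every state-action pair, so $v\cdot\xi_t=0$ for $t\ge2$ along every feasible trajectory. By \eqref{eq:poisson}, $\sum_tv\cdot(r_t-\lambda(\theta))$ is then bounded along every feasible trajectory. Hence $v\cdot\lambda_\pi=v\cdot\lambda(\theta)$ for all $\pi$, and $\Lambda$ lies in a hyperplane. \qed

\section{Proofs of the Remaining Lemmas}

\subsection{Proof of Lemma~\ref{lem:reversal}}\label{app:reversal}

Let $\ell$ be the total length of the head and the tail. If $\ell>2k$, then the first $k$ steps or the last $k$ steps avoid $s^\circ$. Thus $\ell$ has exponential tails uniformly in $T$ and $\theta$, and $|b|=O(\ell)$.

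Reversal changes the relative order of two steps exactly when they lie in different complete excursions. Hence
\[
D:=G+G^*-\Psi R^\top=\frac1T\sum_{t,u}\varepsilon_{t,u}\,\psi_tr_u^\top ,
\]
where $\varepsilon_{t,u}=0$ for such pairs. For all other pairs, $\varepsilon_{t,u}=1$ if $t\le u$ and $\varepsilon_{t,u}=-1$ if $t>u$. We split the nonzero terms into three groups.

\emph{Step $t$ is in the head or tail.} These terms contribute $bR^\top+O(\ell^2/T)$. By Lemma~\ref{lem:moments}(a), this is $b\lambda^\top+O(T^{-1/2})$ in $L^1$.

\emph{Step $t$ is in a complete excursion and $u$ is in the head or tail.} Here $\varepsilon_{t,u}$ depends only on $u$. The contribution is $O(\ell(|\Psi|+\ell)/T)$, which is $O(T^{-1/2})$ in $L^1$.

\emph{Both steps are in the same complete excursion.} Continue the trajectory beyond time $T$. Its excursions are independent and identically distributed, and their lengths $\ell_i$ have exponential tails. Let $\zeta_i=O(\ell_i^2)$ be the signed sum of $\psi_tr_u^\top$ over pairs inside excursion $i$, and let $c=\E\zeta_1/\E\ell_1$. Doob's inequality gives
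\[
\E\max_{k\le T}\Big|\sum_{i\le k}(\zeta_i-c\,\ell_i)\Big|=O(\sqrt T).
\]
The complete excursions up to time $T$ have total length $T-\ell$. This group therefore contributes $c+O(T^{-1/2})$ in $L^1$.

Altogether $D=c+b\lambda^\top+O(T^{-1/2})$ in $L^1$, where $c$ is deterministic. On the other hand, Lemma~\ref{lem:moments}(a) gives $\E D=2\E G-\E[\Psi R^\top]=\nabla\lambda+O(1/T)$. Hence $c=\nabla\lambda-(\E b)\lambda^\top+O(T^{-1/2})$. \qed

\subsection{Proof of Lemma~\ref{lem:converge}}\label{app:converge}

Let $F(\theta)=f(\lambda(\theta))$. Call $\theta$ \emph{stationary} if some $q\in\partial f(\lambda(\theta))$ satisfies $\langle\nabla\lambda\,q,y-\theta\rangle\le0$ for all $y\in\Theta_B$.

\emph{Stationary points are nearly optimal.} Let $\mathrm{Adv}$ be the advantage function of $\pi_\theta$ for the scalar reward $q\cdot r$. By ergodicity and compactness of the set of all stationary policies, $|\mathrm{Adv}|\le C_0$ for some $C_0>0$ independent of $B$. The $(s,a)$ coordinate of $\nabla\lambda\,q$ is $d_{\pi_\theta}(s,a)\mathrm{Adv}(s,a)$. At a stationary point, positive advantage therefore forces $\theta_{s,a}=B$, and negative advantage forces $\theta_{s,a}=-B$.

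If an action has positive advantage, its probability is at least $1/|\mathcal A|$, and each action of negative advantage in that state has probability at most $\exp(-2B)$. Since $\sum_a\pi_\theta(a|s)\mathrm{Adv}(s,a)=0$, we get $\mathrm{Adv}\le\delta:=C_0|\mathcal A|^2\exp(-2B)$. For an optimal policy $\pi^*$, concavity and the performance difference identity give
\[
f^*-F(\theta)\le q\cdot(\lambda_{\pi^*}-\lambda(\theta))=\sum_{s,a}d_{\pi^*}(s,a)\mathrm{Adv}(s,a)\le\delta .
\]

\emph{An envelope with positive drift.} Since $\lambda$ is $C^2$ and $f$ is concave, all sufficiently large $\beta$ satisfy
\begin{equation}\label{eq:weak}
F(y)\le F(\theta)+\langle\nabla\lambda(\theta)q,y-\theta\rangle+\tfrac\beta2|y-\theta|^2
\end{equation}
for $y,\theta\in\Theta_B$ and $q\in\partial f(\lambda(\theta))$. Define $\bar F(\theta)=\max_{y\in\Theta_B}\{F(y)-\beta|y-\theta|^2\}$. As $F$ is Lipschitz, we may choose $\beta$ so large that $F\le\bar F\le F+\delta$. By \eqref{eq:weak}, the maximized function is strongly concave, so its maximizer $\hat\theta$ is unique and continuous in $\theta$. Since $F(\hat\theta)-F(\theta)\ge\beta|\hat\theta-\theta|^2$, \eqref{eq:weak} gives
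\begin{equation}\label{eq:drift}
\langle\nabla\lambda(\theta)q,\hat\theta-\theta\rangle\ge\tfrac\beta2|\hat\theta-\theta|^2\qquad\text{for all }q\in\partial f(\lambda(\theta)).
\end{equation}
If $\hat\theta=\theta$, then the directional derivative $\min_{q\in\partial f(\lambda(\theta))}\langle\nabla\lambda\,q,y-\theta\rangle$ of $F$ is nonpositive for every $y\in\Theta_B$. By the minimax theorem, $\theta$ is then stationary. Consequently $\hat\theta\ne\theta$ on the compact set $\mathcal K=\{\bar F\le f^*-2\delta\}$. Alignment, compactness and \eqref{eq:drift} now give a constant $\nu>0$ such that $\langle m_T(\theta),\hat\theta-\theta\rangle\ge\nu$ on $\mathcal K$ for all large $T$.

\emph{The iterates.} Fix such a $T$. Projection is nonexpansive, so
\[
\bar F(\theta_{i+1})\ge F(\hat\theta_i)-\beta|\hat\theta_i-\theta_i-\eta_i\hat g_i|^2=\bar F(\theta_i)+2\beta\eta_i\langle m_T(\theta_i),\hat\theta_i-\theta_i\rangle+z_i,
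\]
where $z_i=2\beta\eta_i\langle\hat g_i-m_T(\theta_i),\hat\theta_i-\theta_i\rangle-\beta\eta_i^2|\hat g_i|^2$. The series $\sum_iz_i$ converges almost surely, because $\hat g_i$ is bounded and $\sum_i\eta_i^2<\infty$.

Since $\bar F$ is bounded and $\sum_i\eta_i=\infty$, the iterates lie outside $\mathcal K$ infinitely often. During any later stay in $\mathcal K$, the value of $\bar F$ falls below $f^*-2\delta$ by at most its change on the entering step plus the absolute value of a sum of consecutive $z_i$. Both tend to zero. Hence $\liminf_i\bar F(\theta_i)\ge f^*-2\delta$, and $\liminf_iF(\theta_i)\ge f^*-3\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:two}}\label{app:two}

(a) For the logit of action $1$, we have $\psi_t=A_t-p$ and $r_t=x+A_tv$. Let $\hat p$ be the fraction of the $n$ samples that use action $1$. Given $\hat p$, each sample has mean $\hat p$ and variance $\hat p(1-\hat p)$, and two distinct samples have covariance $-\hat p(1-\hat p)/(n-1)$. Summing over $t\le u$ gives
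\[
\E[G_1^\top\mid\hat p]=\frac{T+1}2(\hat p-p)\hJ+\Big(1-\frac{T-1}{2(n-1)}\Big)\hat p(1-\hat p)\,v .
\]
Take the inner product with $q(\hJ)$. Equation \eqref{eq:two} then follows from the binomial identities
\begin{align*}
\E[(\hat p-p)\varphi(\hat p)]&=\frac{p(1-p)}n\frac d{dp}\E\varphi(\hat p),\\
\E[\hat p(1-\hat p)\varphi(\hat p)]&=p(1-p)\frac{n-1}n\,\E\varphi\Big(\frac{1+\mathrm{Bin}(n-2,p)}n\Big).
\end{align*}

(b) The two logits remain opposite, so it suffices to follow the logit $y_i$ of action $1$. By continuity, there is $a>0$ such that $[y_0,y_0+3a]$ lies inside $(-B,B)$ and, on this interval, the mean update is negative and $p\le p_1$. If $\sum_i\eta_i^2$ is small, every step has length less than $a$. By Kolmogorov's maximal inequality, the accumulated noise $\sum_{i<k}\eta_i(\hat g_i-\mu_T)$ also stays in $[-a,a]$ for all $k$ with probability at least $1/2$.

On this event, consider any stretch of iterations spent above $y_0$. It starts below $y_0+a$. Until it exceeds $y_0+3a$, the drift is negative and the noise adds at most $2a$. Hence it never exceeds $y_0+3a$.

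(c) Extend the segment from $y$ to $z$ slightly at both ends, to endpoints $x$ and $x+v$ in $U$ with $f(x+v)>f(z)$. Write $y=x+p_yv$ and $z=x+p_zv$, with $0<p_y<p_z<1$. By concavity, $f(x+pv)$ is increasing on $[0,p_z]$. We can therefore fix $p_1>p_z$ such that $\max_{p\le p_1}f(x+pv)<f(x+v)$.

Any selection of supergradients is continuous at the points where $f$ is differentiable. Hence $\E e(\hJ)$ tends to $e(y)$ at $p_y$ and to $e(z)$ at $p_z$. The function $p\mapsto v\cdot q(x+pv)$ is bounded and monotone, and it equals the derivative of $f(x+pv)$ almost everywhere. By \eqref{eq:two} and dominated convergence,
\[
\int_{p_y}^{p_z}\frac{\mu_T(p)}{p(1-p)}\,dp\ \to\ \frac{e(z)-e(y)}{2N}+\Big(1-\frac1{2N}\Big)\big(f(z)-f(y)\big)=f_N(z)-f_N(y).
\]
If this limit were negative, every large $T$ would have some $p_0\in[p_y,p_z]$ with $\mu_T(p_0)<0$. By (b), for every large $B$, the iterates started there would stay a fixed amount below $f^*$ with probability at least $1/2$. This contradicts consistency. \qed

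\end{document}
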